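# Chance Constrained Classification with Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-Tal, Bhadra, Bhattacharyya and Nath gave a second order cone constraint under which a bounded datapoint with independent features is classified correctly with probability at least $1-\varepsilon$. We remove independence in two models and keep their constants. In the first, the support and moment bounds apply to each regression residual, conditionally on the other features. Their diagonal matrix can then be replaced by a full positive definite one, with no smallness condition on the correlations. Their theorem is the diagonal case. In the second, the conditional laws obey support and variance bounds and Dobrushin's condition with norm $r<1$. The squared cone term then grows by a factor of at most $1/(1-r)$ if the scaled influence matrix is symmetric, which is optimal, and $1.22/(1-r)$ otherwise. In both models, for fixed conditional bounds on the variance and on the distance to the mean, we lower the squared multiplier from $2\log(1/\varepsilon)$ to $2\log(1/\varepsilon)-\log\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. This sharpens their theorem even for independent features with known means.

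**Keywords** Chance-constraints · Dependent features · Bernstein approximation · SOCP

## 1 Introduction

The errors in the features of a datapoint are rarely unrelated. Genes are measured on a common array, neighbouring pixels share their lighting, and proportions compete for a fixed total. A classifier meant to withstand such errors needs a guarantee that allows for dependence.

Two cone constraints are in common use. The Chebyshev constraint [20] accepts a full covariance matrix, but its multiplier is of order $\varepsilon^{-1/2}$. The Bernstein constraint of Ben-Tal et al. [1, Theorem 1] has the multiplier $\sqrt{2\log(1/\varepsilon)}$, but needs independent features.

This paper obtains the full matrix and the logarithmic multiplier together, provided that the partial information on each feature remains valid when the other features are known. The idea is to integrate out one feature at a time. Each step passes some weight on to the other features, so each feature is visited infinitely often. The squares of the weights met along the way add up to an explicit quadratic form. Table 1 lists the resulting constraints.

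**Table 1** Constraints and the information they use.

| Result | Dependence | Partial information | Matrix |
|---|---|---|---|
| [1], (2) | none | support, bounds on two moments | diagonal |
| Theorem 1 | regressions linear up to an interval | the same, for residuals, conditionally | full |
| Theorem 2 | as in Theorem 1 | support, conditional mean bounds for residuals | full |
| Theorem 3 | nonlinear, Dobrushin's condition | conditional support and variance, mean bounds | full or diagonal |

Section 1.1 reviews earlier work. Section 2 derives the constraints and examines how conservative they are. Section 3 sharpens the misclassification bound, and with it the multiplier. Section 4 concludes.

### 1.1 Review of Past Work

Let $X$ be a datapoint with label $y$, taking values in $\mathscr R=\prod_j[l_j,u_j]$, and let $s_j=(u_j-l_j)/2$. For a hyperplane $(\mathbf w,b)$ with $\mathbf w\ne0$ and a slack $\xi$, write $a=-y\mathbf w$ and $a_0=1-\xi+yb$. For $0<\varepsilon<1$ the chance-constraint is

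$$Prob(a^\top X+a_0\ge0)\le\varepsilon. \tag{1}$$

Theorem 1 of [1] assumes independent features with means in $[\mu_j^-,\mu_j^+]$ and given bounds on the second moments. It states that (1) follows from

$$a_0+\sum_j\max[\mu_j^-a_j,\mu_j^+a_j]+\kappa\|\Sigma a\|_2\le0,\qquad \kappa=\sqrt{2\log(1/\varepsilon)}, \tag{2}$$

where $\Sigma=diag(s_j\nu_j)$ and $\nu_j\le1$ is computed from the partial information.

For independent features, the single cone can be given up for the exact worst-case moment generating function [16, 12], or for Bentkus's comparison with two-point variables [3]. Talagrand [21] restored the factor of order $1/t$ missing from such exponential bounds, over a restricted range of deviations. Pinelis [17] did so for all deviations, with $\nu_j$ replaced by 1. Theorem 4(a) restores it while keeping $\nu_j$.

Under arbitrary dependence (see [5]), sub-Gaussian constants add up, which gives an $\ell_1$ norm. The approach of [7] splits the perturbations into families of independent variables. Under Dobrushin's condition [8], Külske [14] and Wu [22] obtain variance factors of order $(1-r)^{-2}$, where $r$ bounds the total influence. For features with values $\pm1$, Chatterjee [6] obtains $2/(1-r)$, where $r$ is the spectral norm of the influence matrix. Theorem 3 lowers this to $1/(1-r)$ or $1.22/(1-r)$ and also uses variance information. Sampling without replacement has its own bounds [19, 2, 15], which we do not claim to improve.

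The tools are classical. Repeated conditioning with a vector of Lipschitz constants is the usual proof of Dobrushin's theorem, and the matrix $(I-C)^{-1}$ below appears in Föllmer's covariance estimate [10]. The link between Gibbs sampling and the Gauss–Seidel method is described in [11], and Lemma 1 is the standard energy identity for that method. Section 3 uses a Fourier–Laplace formula as in [18] and Esseen's way of splitting a product of characteristic functions [9].

## 2 Maximum-margin Formulations for Dependent Features

Write $X_{-j}$ for the features other than $X_j$, and $\|a\|_\Gamma=\sqrt{a^\top\Gamma a}$. Partial information on a scalar variable $Y$ is used in two forms.

**Type.** $Y$ has type $(\mu^-,\mu^+,d)$ if

$$\mathbf E e^{tY}\le\exp\{\max[\mu^-t,\mu^+t]+d^2t^2/2\}\quad\text{for all }t\in\mathbb R. \tag{3}$$

By [1, Lemma 1], bounds on the support, mean and second moment give (3) with $d=s\nu$. Conversely, (3) implies $\mathbf EY\in[\mu^-,\mu^+]$.

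**Spread.** $Y$ has spread $(\rho,\tau)$, where $0<\tau\le\rho$, if $|Y-\mathbf EY|\le\rho$ and $\operatorname{Var}Y\le\tau^2$. Let $\theta$ be the centered variable with values $-\tau^2/\rho$ and $\rho$, and put

$$d(\rho,\tau)^2=\frac{\rho^4-\tau^4}{4\rho^2\log(\rho/\tau)},\qquad d(\rho,\rho)=\rho .$$

For such $Y$, all real $v$ and all $t\ge0$,

$$\mathbf E(Y-\mathbf EY-v)_+^2\le\mathbf E(\theta-v)_+^2,\qquad \mathbf Ee^{t(Y-\mathbf EY)}\le\mathbf Ee^{t\theta}\le e^{d(\rho,\tau)^2t^2/2}. \tag{4}$$

The first inequality is Bentkus's [3], and the second follows by integrating it against $e^{tv}dv$. The third is the Kearns–Saul inequality [13, 4], whose constant is the smallest possible. In particular, for a known mean $\mu$ and variance $\tau^2$ on $[l,u]$, the number $s\nu$ of [1] equals $d(\rho,\tau)$ with $\rho=\max[u-\mu,\mu-l]$. Every law on $[l,u]$ has a spread with $d(\rho,\tau)\le s$.

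**Sweeps.** Let $C=(c_{ji})$ be a matrix with zero diagonal, and let $j_1,j_2,\dots$ run cyclically through the features in some order. The sweep started at a vector $a^0$ is defined, with $j=j_k$, by

$$\alpha_k=a^{k-1}_j,\qquad a^k_j=0,\qquad a^k_i=a^{k-1}_i+c_{ji}\alpha_k\quad(i\ne j). \tag{5}$$

Both $\alpha_k$ and $a^k$ are linear in $a^0$. Every coordinate is reset to zero once in $n$ steps, so $\alpha_k\to0$ implies $a^k\to0$.

### 2.1 Formulations using Support and Moments of Residuals

Let $\Gamma$ be positive definite and $K=\Gamma^{-1}$. For $i\neq j$ put $c_{ji}=-K_{ji}/K_{jj}$, and define the residuals

$$\eta_j(x)=(Kx)_j/K_{jj}=x_j-\sum_{i\ne j}c_{ji}x_i .$$

If $\Gamma$ is a multiple of the covariance matrix of $X$, these are the least squares residuals, up to constants. Any other $\Gamma$ is allowed too. With the sweep started at $a^0=a$, let

$$m_N(a)=\sum_{k=1}^N\max[\mu^-_{j_k}\alpha_k,\mu^+_{j_k}\alpha_k]+\max_{x\in\mathscr R}(a^N)^\top x,\qquad m_\infty=\lim_{N\to\infty}m_N .$$

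**Theorem 1** *Suppose that for each $j$ the conditional law of $\eta_j(X)$ given $X_{-j}$ almost surely has type $(\mu_j^-,\mu_j^+,d_j)$, and that $d_j^2K_{jj}\le1$. Then, for any $1\le N\le\infty$, the chance-constraint (1) follows from the convex constraint*

$$a_0+m_N(a)+\kappa\|a\|_\Gamma\le0. \tag{6}$$

*If $\mu^-=\mu^+$, then $m_\infty(a)=a^\top\mathbf EX$.*

The residuals do not change when $\Gamma$ is multiplied by a positive number, so $d_j^2K_{jj}\le1$ only fixes the scale of $\Gamma$.

*Proof* We first compute the sum of the squared weights.

**Lemma 1** *The vectors $a^k$ tend to zero geometrically, and $\sum_{k\ge1}\alpha_k^2/K_{j_kj_k}=\|a\|_\Gamma^2$.*

*Proof* With $j=j_k$, step (5) reads $a^k=a^{k-1}-\alpha_kKe_j/K_{jj}$. Since $\Gamma K=I$,

$$\|a^k\|_\Gamma^2=\|a^{k-1}\|_\Gamma^2-\frac{2\alpha_ka^{k-1}_j}{K_{jj}}+\frac{\alpha_k^2}{K_{jj}}=\|a^{k-1}\|_\Gamma^2-\frac{\alpha_k^2}{K_{jj}} .$$

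Thus $\sum\alpha_k^2<\infty$, so $a^k\to0$, and the identity follows by telescoping. The powers of the linear map $a^0\mapsto a^n$ tend to zero, so its spectral radius is below one. □

In particular $m_\infty$ exists. Each $m_N$ is a sum of maxima of linear forms, so (6) is convex. With $j=j_k$ we have

$$(a^{k-1})^\top X=(a^k)^\top X+\alpha_k\eta_j(X), \tag{7}$$

and $(a^k)^\top X$ is a function of $X_{-j}$. Conditioning on $X_{-j}$ and using (3) gives, for $t\ge0$,

$$\mathbf Ee^{t(a^{k-1})^\top X}\le\exp\{t\max[\mu_j^-\alpha_k,\mu_j^+\alpha_k]+t^2d_j^2\alpha_k^2/2\}\;\mathbf Ee^{t(a^k)^\top X}.$$

Apply this for $k=1,\dots,N$ and bound $(a^N)^\top X$ by its maximum over $\mathscr R$. By Lemma 1,

$$\log\mathbf Ee^{ta^\top X}\le t\,m_N(a)+t^2\|a\|_\Gamma^2/2, \tag{8}$$

and this persists as $N\to\infty$. Markov's inequality with $t=\kappa/\|a\|_\Gamma$ gives (1). For the last assertion, take expectations in (7) and sum over $k$. □

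For independent features, take $\Gamma=\Sigma^2$ and $N=n$. Then $C=0$ and (6) is exactly (2). (If some $\nu_j=0$, let $\Gamma_{jj}\downarrow0$ in (8).) So Theorem 1 contains Theorem 1 of [1].

Imposing (6) on each training point $i$ gives

$$\min_{\mathbf w,b,\ \xi_i\ge0}\ \tfrac12\|\mathbf w\|_2^2+C_0\sum_i\xi_i\quad\text{s.t.}\quad 1-\xi_i+y_ib+m_{N,i}(-y_i\mathbf w)+\kappa\|\Gamma_i^{1/2}\mathbf w\|_2\le0,$$

where $C_0$ is the regularization parameter. This is a second order cone program (SOCP) with one cone per datapoint if $N$ is finite, and also if $N=\infty$ and $\mu^-=\mu^+$.

As an example, draw $n<M$ values without replacement from $M$ numbers with sum zero, lying in an interval of length $2s$. Then $\mathbf E[X_j|X_{-j}]=-\sum_{i\ne j}X_i/(M-n+1)$. Theorem 1 applies with $\mu^\pm=0$, $d_j=s$ and

$$K=s^{-2}\Big(I+\frac{\mathbf 1\mathbf 1^\top-I}{M-n+1}\Big).$$

For $a=\mathbf 1$ we get $\|a\|_\Gamma^2=ns^2(1-\frac{n-1}M)$, which is Serfling's bound [19]. The row sums $\sum_i|c_{ji}|$ can be as large as $(n-1)/2$, far outside Dobrushin's regime.

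### 2.2 Formulations using Support and Means of Residuals

When only the support and the mean bounds are used, $m_\infty$ can be replaced by a closed form. Put $\beta_j=K_{jj}(\Gamma a)_j$, so that $a^\top x=\sum_j\beta_j\eta_j(x)$.

**Theorem 2** *Suppose that $\mathbf E[\eta_j(X)|X_{-j}]\in[\mu_j^-,\mu_j^+]$ almost surely and $s_j^2K_{jj}\le1$ for each $j$. Then (1) follows from*

$$a_0+\sum_j\max[\mu_j^-\beta_j,\mu_j^+\beta_j]+\kappa\|a\|_\Gamma\le0. \tag{9}$$

*Proof* Regard $a=\sum_j\beta_jKe_j/K_{jj}$ as a function of $\beta\in\mathbb R^n$. For $\gamma>1$ let

$$F(\beta)=\log\mathbf Ee^{a^\top X}-\sum_j\max[\mu_j^-\beta_j,\mu_j^+\beta_j]-\frac\gamma2\|a\|_\Gamma^2 .$$

Since $X$ is bounded, $F$ tends to $-\infty$ at infinity and attains its maximum. Suppose it does so at $\beta\ne0$. Then $\sum_j\beta_ja_j/K_{jj}=\|a\|_\Gamma^2>0$, so $\beta_ja_j>0$ for some $j$. Assume that both factors are positive, the other case being symmetric. Let $\mathbf E_a$ denote expectation after tilting by $e^{a^\top X}$. Then

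$$\partial F/\partial\beta_j=\mathbf E_a\eta_j(X)-\mu_j^+-\gamma a_j/K_{jj}.$$

Given $X_{-j}$, the tilt multiplies the law of $X_j$ by $e^{a_jx_j}$. The derivative of a tilted mean is a variance, here at most $s_j^2$. Hence $\mathbf E_a\eta_j(X)\le\mu_j^++s_j^2a_j$, and $\partial F/\partial\beta_j<0$, a contradiction.

So $F\le F(0)=0$. Let $\gamma\downarrow1$, apply the result to $ta$, and conclude as after (8). □

By (7), $\beta_j$ is the sum of the $\alpha_k$ with $j_k=j$, so the sum in (9) is at most $m_\infty(a)$. Geometrically, (9) asks that a union of translates of the ellipsoid $\{x:x^\top Kx\le\kappa^2\}$ be classified correctly. Their centers range over the parallelepiped $\{x:\mu^-\le\eta(x)\le\mu^+\}$.

### 2.3 Formulations using Bounds on Influences

In Theorems 1 and 2, nonlinearity of the regressions widens the intervals $[\mu_j^-,\mu_j^+]$. For weakly dependent features this cost can be avoided.

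Let $X$ take values in $\Omega=\prod_j\Omega_j$, where $\Omega_j\subset[l_j,u_j]$ is closed. Let $P_j(\cdot|x)$, $x\in\Omega$, be laws on $\Omega_j$ forming a version of the conditional law of $X_j$ given $X_{-j}=x_{-j}$. Assume that, for numbers $c_{ji}\ge0$ with $c_{jj}=0$,

$$W_1\big(P_j(\cdot|x),P_j(\cdot|x')\big)\le\sum_ic_{ji}|x_i-x_i'|\qquad(x,x'\in\Omega), \tag{10}$$

where $W_1$ is the Wasserstein distance. Define $\chi(0)=1$ and

$$\chi(r)=\frac{2(e^r-1)/r-1}{1-r^2}\qquad(0<r<1).$$

The product $(1-r)\chi(r)=1+\frac{2}{1+r}\sum_{k\ge2}\frac{r^k}{(k+1)!}$ increases to $e-\frac32$, so $\chi(r)\le1.22/(1-r)$.

**Theorem 3** *Assume (10) and $\mathbf EX_j\in[\mu_j^-,\mu_j^+]$. Suppose that each $P_j(\cdot|x)$ has a spread $(\rho,\tau)$, possibly depending on $x$, with $d(\rho,\tau)\le d_j$. Let $\Sigma=diag(d_j)$ and $\tilde C=\Sigma^{-1}C\Sigma$, and suppose that $r=\|\tilde C\|_2<1$. Take $\Gamma=\chi(r)\Sigma^2$ or, if $\tilde C$ is symmetric,*

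$$\Gamma=\Sigma(I-\tilde C)^{-1}\Sigma\preceq\Sigma^2/(1-r).$$

*Then (1) holds whenever some $z\in\mathbb R^n$ satisfies*

$$a_0+\sum_j\max[\mu_j^-a_j,\mu_j^+a_j]+\kappa\|z\|_\Gamma\le0,\qquad z_j\ge|a_j|\quad(j=1,\dots,n). \tag{11}$$

*Proof* Start the sweep at $a^0=z$. The following lemma takes the place of Lemma 1.

**Lemma 2** *For a suitable order of the features, $\sum_kd_{j_k}^2\alpha_k^2\le\|z\|_\Gamma^2$.*

*Proof* For the second choice of $\Gamma$ we have $K_{jj}=d_j^{-2}$ and $-K_{ji}/K_{jj}=c_{ji}$, so Lemma 1 applies in any order.

For the first choice, fix an order and write $\tilde C^\top=L+U$, where $L$ keeps the entries $(j,i)$ with $i$ before $j$. Let $g=\Sigma z$. Let $v^m_j$ be the value of $d_j\alpha_k$ when $j$ is visited in round $m=0,1,\dots$. By (5),

$$v^0=g+Lv^0,\qquad v^m=Lv^m+Uv^{m-1}\quad(m\ge1).$$

So the $v^m$ are the Taylor coefficients of $v(\zeta)=(I-L-\zeta U)^{-1}g$. As $L$ and $U$ are nonnegative, $\|L+\zeta U\|_2\le r$ for $|\zeta|\le1$. Hence $v$ has no pole in the closed unit disc, and $\|v(\zeta)-g\|_2\le r\|v(\zeta)\|_2$ there. Squaring and applying Parseval's identity gives

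$$(1-r^2)\sum_m\|v^m\|_2^2\le2g^\top v^0-\|g\|_2^2 .$$

Now choose the order uniformly at random. A path of $k$ steps is increasing with probability $1/(k+1)!$ if its vertices are distinct, and with probability zero otherwise. Since $g\ge0$, the average of $g^\top v^0=\sum_{k\ge0}g^\top L^kg$ is at most

$$\sum_{k\ge0}\frac{r^k}{(k+1)!}\|g\|_2^2=\frac{e^r-1}{r}\|g\|_2^2 .$$

So some order has $\sum_m\|v^m\|_2^2\le\chi(r)\|g\|_2^2$. □

Use this order. Then $\alpha_k\to0$, and so $a^k\to0$. Let $f_0(x)=a^\top x$ and, with $j=j_k$,

$$f_k(x)=\int f_{k-1}(x_{-j},u)\,P_j(du|x).$$

We claim that $|f_k(x)-f_k(x')|\le\sum_ia^k_i|x_i-x'_i|$ on $\Omega$. This is clear for $k=0$. In the induction step, changing the integrand from $x$ to $x'$ costs at most $\sum_{i\ne j}a_i^{k-1}|x_i-x_i'|$. Changing the measure costs at most $\alpha_k$ times the distance in (10). By (5) the claim follows. Since $\mathbf Ef_k(X)=a^\top\mathbf EX$ for all $k$, the functions $f_k$ converge uniformly to this constant.

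Given $X_{-j}$, the difference $f_{k-1}(X)-f_k(X)$ equals $\alpha_kY_k$, where $Y_k$ is a centered 1-Lipschitz function of $X_j$. Such a function inherits the spread of $X_j$. Indeed, let $V,V'$ be independent with law $P_j(\cdot|x)$, and let $\phi$ be 1-Lipschitz. Then $\operatorname{Var}\phi(V)=\frac12\mathbf E(\phi(V)-\phi(V'))^2\le\tau^2$. Also $|\phi(u)-\mathbf E\phi(V)|\le\mathbf E|u-V|$. The last expression is convex in $u$ and at most $\rho$ at both ends of the support.

By (4), therefore,

$$\mathbf Ee^{tf_{k-1}(X)}\le e^{t^2d_j^2\alpha_k^2/2}\,\mathbf Ee^{tf_k(X)}\qquad(t\ge0).$$

Iterating and using Lemma 2 gives $\log\mathbf Ee^{ta^\top X}\le ta^\top\mathbf EX+t^2\|z\|_\Gamma^2/2$. Markov's inequality completes the proof. □

### 2.4 Note on the Conservative Nature of the Formulations

Let $\Phi$ be the standard normal distribution function.

**Proposition 1** *(a) For every positive definite $\Gamma$ there is a sequence of bounded vectors satisfying the hypotheses of Theorem 1 with $\mu^\pm=0$ and $d_j^2=1/K_{jj}$, along which $a^\top X/\|a\|_\Gamma$ tends in law to $N(0,1)$ for every $a\ne0$.*

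*(b) For every $r\in(0,1)$ there are vectors in $\{-1,1\}^n$ satisfying the hypotheses of Theorems 1–3 with $\mu^\pm=0$, $d_j=s_j=1$, $C$ symmetric of norm $r$ and $\Gamma=(I-C)^{-1}$, such that $\|\mathbf 1\|_\Gamma^2=n/(1-r)$ and $\mathbf 1^\top X/\|\mathbf 1\|_\Gamma$ tends in law to $N(0,1)$ as $n\to\infty$.*

*Proof* (a) Condition $N(0,\Gamma)$ on $x^\top Kx\le R^2$ and let $R\to\infty$. The form $x^\top Kx$ is $K_{jj}\eta_j^2$ plus a function of $x_{-j}$. So, given $X_{-j}$, the residual is $N(0,1/K_{jj})$ truncated to a symmetric interval. The truncation lowers $\mathbf E\cosh(t\eta_j)$, which gives (3).

(b) Let $2\gamma=(n-1)(1-r)/r$ and draw $p$ from the Beta$(\gamma,\gamma)$ law. Given $p$, let the $X_j$ be independent signs, equal to 1 with probability $p$. Then $\mathbf E[X_j|X_{-j}]=\frac r{n-1}\sum_{i\ne j}X_i$. On $\{-1,1\}$ the distance $W_1$ is the absolute difference of the means, so all hypotheses hold with $c_{ji}=r/(n-1)$. The variable $\sqrt n(2p-1)$ tends in law to $N(0,r/(1-r))$. The central limit theorem, applied given $p$, adds an independent $N(0,1)$. Hence $\mathbf 1^\top X/\sqrt n$ tends to $N(0,1/(1-r))$. □

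Since $\Phi^{-1}(1-\varepsilon)/\kappa\to1$ as $\varepsilon\to0$, the cone term cannot be multiplied by a constant below one in Theorem 1, Theorem 2 or the symmetric case of Theorem 3. By (a), if only (3) is used and the means are exact, this is so for every $\Gamma$ and every direction. By (b), $\chi(r)$ is within a factor 1.22 of the best possible.

## 3 Error Bounds for Uncertain Test Data

Write the left side of (6) or (11) as $a_0+m+\kappa D$, where $D$ is $\|a\|_\Gamma$ or $\|z\|_\Gamma$. A test point is misclassified when $a^\top X+yb\ge0$. If $t=-(yb+m)/D$ is positive, Section 2 bounds the probability of this event by $e^{-t^2/2}$. The next theorem gains a factor of order $1/t$.

**Theorem 4** *Assume the hypotheses of Theorem 1 or Theorem 3, and let $t>0$.*

*(a) Suppose that the conditional laws in that theorem have fixed spreads $(\rho_j,\tau_j)$, and that $d_j=d(\rho_j,\tau_j)$. Then*

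$$Prob(a^\top X\ge m+tD)\le\min\Big[1,\frac At\Big]e^{-t^2/2},\qquad A=5\max_j\frac{d_j}{\tau_j}\Big(2+\log\frac{\rho_j}{\tau_j}\Big). \tag{12}$$

*(b) If instead $d_j=s_j$ for all $j$, the same probability is at most $5.7\,(1-\Phi(t))$.*

*In either case, $\kappa$ may be replaced in (6) or (11) by the value $\kappa_*$ of $t$ at which the bound equals $\varepsilon$.*

*Proof* Scale so that $D=1$. In both settings we have functions $f_0(x)=a^\top x,f_1,f_2,\dots$ such that $f_k$ does not depend on $x_{j_k}$ and

$$f_{k-1}(X)\le f_k(X)+\delta_k+|\alpha_k|Y_k,\qquad \sum_kd_{j_k}^2\alpha_k^2\le1 .$$

In Theorem 1, $f_k(x)=(a^k)^\top x$ and $\delta_k=\max[\mu^-_{j_k}\alpha_k,\mu^+_{j_k}\alpha_k]$. In Theorem 3, $\delta_k=0$. Given $X_{-j_k}$, the variable $Y_k$ is centered and lies in an interval of length $2s_{j_k}$. In case (a) it has spread $(\rho_{j_k},\tau_{j_k})$.

(a) Let $\theta_k$ be independent two-point variables for these spreads, independent of $X$, and let $S=\sum_{k\le N}|\alpha_k|\theta_k$ with $N$ finite. For $k=1,\dots,N$ in turn, condition on $X_{-j_k},\theta_1,\dots,\theta_{k-1}$ and apply the first inequality in (4). With $m'_N=\sum_{k\le N}\delta_k+\sup f_N$, this gives

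$$\mathbf E(a^\top X-m'_N-v)_+^2\le\mathbf E(S-v)_+^2\qquad(v\in\mathbb R). \tag{13}$$

**Lemma 3** *$\ \frac{t^2}4\,\mathbf E(S-t+2/t)_+^2\le\frac Ate^{-t^2/2}$.*

*Proof* Discard the terms with $\alpha_k=0$. By Jensen's inequality, one more independent centered term can only increase the left side. So we may assume that the weights $\lambda_k=d_{j_k}^2\alpha_k^2$ sum to one.

Consider one term and drop its index. Write $\theta=R(B-p)$, where $B$ is Bernoulli with mean $p=\tau^2/(\rho^2+\tau^2)\le\frac12$ and $R=\rho+\tau^2/\rho$. Put

$$q=1-p,\qquad \ell=\log\frac qp=2\log\frac\rho\tau,\qquad \omega=\frac{d^2}{R^2}=\frac{q-p}{2\ell},$$

with $\omega=\frac14$ if $\ell=0$. Then $\omega/(pq)=d^2/\tau^2\ge1$. Let $\psi(x)=\log\mathbf Ee^{x(B-p)}$ and $\Delta(x)=\omega x^2/2-\psi(x)$. By (4), $\Delta\ge0$ on $[0,\infty)$. Direct computation gives

$$\psi''(x)=\frac1{4\cosh^2((x-\ell)/2)},\qquad \psi''(0)=\psi''(2\ell)=pq,\qquad\Delta(2\ell)=\Delta'(2\ell)=0 .$$

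For real $u$,

$$\big|\mathbf Ee^{x(1+iu)(B-p)}\big|=e^{\psi(x)}\sqrt{1-4\psi''(x)\sin^2(xu/2)}\le e^{\omega x^2/2-G(x,u)},$$

where $G(x,u)=\Delta(x)+2\psi''(x)\sin^2(xu/2)$. For the $k$-th term take $x_k=t|\alpha_k|R_k$, so that $\omega_kx_k^2=\lambda_kt^2$.

Now use $v_+^2=\frac1{2\pi i}\int2\zeta^{-3}e^{\zeta v}d\zeta$ along the line $\zeta=t(1+iu)$. By convexity, $e^{-\sum G_k}\le\sum\lambda_ke^{-G_k/\lambda_k}$. Hence

$$\frac{t^2}4\mathbf E(S-t+2/t)_+^2\le\frac{e^2}{4\pi}e^{-t^2/2}\max_kJ_k,\qquad J=\int_{\mathbb R}\frac{e^{-t^2G(x,u)/(\omega x^2)}}{(1+u^2)^{3/2}}\,du. \tag{14}$$

*Claim* $\Delta(x)+2\psi''(x)\ge\frac45pq$ for all $x\ge0$.

This is clear if $\psi''(x)\ge pq$. Otherwise $x>2\ell$ and $\psi''(x)=pq\,e^{-h}$ with $h>0$. Since $|(\log\psi'')'|\le1$, we have $h\le x-2\ell$ and $\psi''(x-v)\le pq\,e^{v-h}$ for $v\ge0$. On $[2\ell,x]$ we also have $\Delta''\ge pq-\psi''\ge0$. Taylor's formula at $2\ell$ gives

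$$\Delta(x)\ge pq\int_0^hv(1-e^{v-h})\,dv=pq\Big(\frac{h^2}2-h+1-e^{-h}\Big).$$

Using $e^{-h}\ge(2-h)/e$, we obtain

$$\frac{\Delta(x)+2\psi''(x)}{pq}\ge\frac12+\frac{(h-1)^2}2+e^{-h}\ge\frac12+\frac1e-\frac1{2e^2}>\frac45 .$$

This proves the claim. We bound $J$ in two cases.

*Case $x\le2\ell+5$.* By the claim, the numerator in $J$ is at most $e^{-\Lambda\sin^2(xu/2)}$, where $\Lambda=4pq\,t^2/(5\omega x^2)$. Cut the line at the multiples of $\pi/x$. Since $\sin v\ge2v/\pi$ on $[0,\pi/2]$, the integral of this exponential over each piece is at most $\pi^{3/2}/(2x\sqrt\Lambda)$. The maxima of $(1+u^2)^{-3/2}$ over the pieces sum to at most $2(1+x/\pi)$. Therefore

$$J\le\sqrt{5\pi/4}\,(\pi+x)\frac d{\tau t}\le2(\pi+5+2\ell)\frac d{\tau t}. \tag{15}$$

*Case $x=2\ell+v$ with $v>5$.* From $\psi'\le q$ and $p\le2pq\le2\omega$ we get $\Delta(x)\ge\omega v^2/2-pv\ge\omega v^2/10$. Since $v/x\ge5/(5+2\ell)$,

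$$J\le2e^{-t^2/(5+2\ell)^2}\le2(5+2\ell)/t,$$

so the final bound in (15) holds again.

Insert this bound in (14), and note that $\frac{e^2}{2\pi}(\pi+5+2\ell)\le10+5\log(\rho/\tau)$. □

Take $v=t-2/t$ in (13). Markov's inequality and Lemma 3 give $Prob(a^\top X\ge m'_N+t)\le(A/t)e^{-t^2/2}$. In Theorem 1, $m'_N=m_N(a)$. In Theorem 3, $m'_N\to a^\top\mathbf EX\le m$. The bound is continuous in $t$, so it passes to the limit $N\to\infty$. With the bound $e^{-t^2/2}$ of Section 2, this proves (12).

(b) Let $Z$ be standard normal. By [17], a centered $Y$ in an interval of length $2s$ satisfies $\mathbf E(Y-v)_+^5\le\mathbf E(sZ-v)_+^5$ for all $v$, and

$$\inf_{v<t}\frac{\mathbf E(Z-v)_+^5}{(t-v)^5}\le5!\,(e/5)^5(1-\Phi(t))\le5.7\,(1-\Phi(t)).$$

Repeat the derivation of (13) with fifth powers and with independent normal variables $s_{j_k}Z_k$ in place of $\theta_k$. Then $S$ is centered normal with variance at most one, so $\mathbf E(S-v)_+^5\le\mathbf E(Z-v)_+^5$. Conclude as in (a). □

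In case (b), $\kappa_*<\kappa$ for all $\varepsilon\le0.07$. In case (a), for fixed $A$,

$$\kappa_*^2=2\log(1/\varepsilon)-\log\log(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

For independent features with known means, this improves (2) with the same matrix $\Sigma$. The gain begins only when $\kappa>A\ge10$, so it is of asymptotic interest. Its order cannot be improved.

**Proposition 2** *Let $\tau<\rho$ and $d=d(\rho,\tau)$. If (12) holds with some constant $A$ for all $n$, all $t$ and all independent centered features of spread $(\rho,\tau)$, then $A\ge\frac4{\sqrt{2\pi}}\frac d\tau\log\frac\rho\tau$.*

*Proof* Take $n$ independent copies of $\theta$ and $a=\mathbf 1$, with the notation of Lemma 3. Let $k=\lceil qn\rceil$ and $t=(k-pn)/\sqrt{\omega n}\sim2\ell\sqrt{\omega n}$. Let $H(u)$ be the relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(p)$. The function $H(u)-(u-p)^2/(2\omega)$ and its derivative vanish at $u=q$, so $nH(k/n)=t^2/2+O(1/n)$. By Stirling's formula, the probability of exactly $k$ upper values is

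$$(1+o(1))\frac{e^{-t^2/2}}{\sqrt{2\pi npq}}=(1+o(1))\frac{2\ell}{\sqrt{2\pi}}\,\frac d\tau\,\frac{e^{-t^2/2}}t .$$

On this event $a^\top X=tD$, and the bound follows. □

For $\rho\ge e\tau$, the constant in (12) is thus within a factor 10 of the best possible.

## 4 Conclusions

The Bernstein constraint of [1] extends to dependent features with the same $\kappa$ and the same one-dimensional constants, and it still needs one cone per datapoint. Conditional information on regression residuals allows a full positive definite matrix. Under Dobrushin's condition, nonlinear dependence costs the factor $1/(1-r)$ in the symmetric case, and this is optimal. Under the hypotheses of Theorem 4, the tail bound also gains a factor of order $1/t$.

The price is that the partial information must hold conditionally on the other features, which asks more than marginal bounds do. We have not tested the formulations on data. It remains open here whether $\chi(r)$ can be lowered to $1/(1-r)$ without symmetry.
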